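# AN EXACT WILKS THEOREM AND THE SHARP INTERVAL LENGTH FOR THE DIFFERENTIALLY PRIVATE BOUNDED MEAN

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study confidence intervals for the mean of a bounded, or clipped, population under pure $\epsilon$-differential privacy (DP). The empirical likelihood ratio of privatized block means is known to be asymptotically $\chi^2_1$ when $\epsilon$ and the population are fixed. We construct a randomized $\epsilon$-DP statistic that is exactly $\chi^2_1$ for every sample size, budget and distribution on the clipping range, and whose level sets are nested intervals. For any preset tolerance $\gamma$, their expected half-length is at most $1+\gamma$ times a normal–Laplace quantile, for all $\alpha\le1/2$ at once. A matching lower bound identifies the local minimax length, including its constant, at every population with positive variance. For fixed $\alpha$ this needs only $n\epsilon\to\infty$, so privacy noise may be negligible, comparable to sampling error, or dominant. The bounds still match as $\alpha\to0$ if $\log(1/\alpha)=o(\min\{n,n\epsilon\})$ and either $\epsilon=o((n\log n)^{-1/3})$ or $\log(1/\alpha)=o(n^{1/3}(\log n)^{-2/3})$. The construction involves a constant that we do not evaluate, and our results are theoretical.

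## 1 INTRODUCTION

A private confidence interval should cover at its stated level and be as short as sampling error and privacy allow. Anonymous (2026) applies empirical likelihood (EL) (Owen, 1988) to $B$ Laplace-privatized block means of clipped data. The main result there, Theorem 2.3, gives $-2\log\mathcal R(\mu)\to\chi_1^2$ in distribution at the clipped mean $\mu$. It assumes a fixed population, a fixed $\epsilon$, $B\to\infty$ and $B=o(n)$. That theorem gives no coverage guarantee at a given $n$. For a nondegenerate population, its assumptions also make the privacy noise asymptotically negligible.

We release one noisy sum, one noisy variance statistic and two randomized signs. We then add a mean-zero correction to the normal–Laplace approximation of the noisy sum. The correction is uniformly small *relative* to a positive reference kernel. It therefore makes the calibration exact while preserving monotonicity and tail efficiency.

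We prove the following.

- For bounded data and all $n$ and $\epsilon$, there is an $\epsilon$-DP statistic with an exact $\chi^2_1$ law. A single release gives nested intervals at all levels, with a finite-sample length bound for $\alpha\le1/2$ (Theorem 2.1).
- Under the assumptions of Anonymous (2026) and positive variance, the statistic can be tuned to differ from the block EL ratio by $o_P(1)$ (Corollary 2.2).
- We determine the sharp local minimax length under the growth conditions in the abstract (Theorem 2.4 and Corollary 2.5). This includes $\epsilon\asymp n^{-1/2}$ and vanishing $\alpha$. In that whole range, exact calibration has no first-order cost.

**Related literature.** Private resampling methods have asymptotic coverage (Chadha et al., 2024; Shoham et al., 2025; Pandey et al., 2026). Finite-sample private inference is available for normal data (Karwa & Vadhan, 2018), specified generative models (Awan & Wang, 2025), and bounded means under local privacy (Waudby-Smith et al., 2023). Awan & Slavković (2018) give exact optimal private tests for binary data. Random rounding (Schlag, 2008) extends their validity to bounded data, but replaces the variance by $\mu(1-\mu)$. Chen et al. (2026) obtain efficient tests under Gaussian DP, and Jacobsen et al. (2026) obtain optimal rates for private e-values.

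Without privacy, Romano & Wolf (2000) combine conservative coverage with asymptotic efficiency, and Ming et al. (2026) prove efficiency of Gaffke's interval as $\alpha\to0$. The closest result to ours is Orabona (2027), whose non-private interval is exact and asymptotically shortest. It builds on the leave-one-out identities of Hoeffding (1977) and Zhu & Duchi (2026), as do we.

We also use the semigroup form of Stein's method (Barbour, 1990; Arras & Houdré, 2019). Our randomized signs are an instance of amplification by subsampling (Balle et al., 2018). The lower bound draws on the optimality of geometric noise (Ghosh et al., 2012), on coupling (Karwa & Vadhan, 2018; Acharya et al., 2018), and on the combination of total variation with relative entropy in Azize et al. (2025).

## 2 ALGORITHMS AND THEORETICAL RESULTS

Two datasets are neighbors if they differ in one record. An algorithm is $\epsilon$-DP if output probabilities on neighbors differ by a factor of at most $e^\epsilon$ (Dwork et al., 2006). After clipping to public bounds and rescaling, the records $X_1,\dots,X_n$ lie in $[0,1]$. We write $\mu$ and $\sigma^2$ for their mean and variance.

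Throughout, $Z$ is standard normal, and $L,L',L^*$ have density $f_L(x)=e^{-|x|}/2$. All are independent, and $\mathbb E^*$ integrates over $L^*$ only. Define the normal–Laplace quantile $q_\alpha(a,b)$ by
$$\mathbb P\{|aZ+bL|>q_\alpha(a,b)\}=\alpha .$$

### 2.1 Exact Confidence Interval for the Private Mean

Fix a tolerance $\gamma\in(0,1]$ and a sufficiently large constant $C_\gamma$ that depends only on $\gamma$. Put
$$\eta=\frac{\gamma}{50},\qquad \delta=\frac{\eta}{\log (en)},\qquad b=\max\Big\{\frac{1+2\eta}{\epsilon},\ C_\gamma\{n\log (en)\}^{1/3}\Big\},\qquad \beta=\frac b\eta .$$

If $b>n$, we use the known binomial construction. Round each record to a Bernoulli$(X_i)$ variable and release the sum plus $L/\epsilon$. Let $p(\theta)$ be the distribution function of $\mathrm{Bin}(n,\theta)+L/\epsilon$ at the released value. The rest of the construction concerns $b\le n$.

**The release.** Let $m=\lfloor(1-\eta)n/2\rfloor$. For $j\le m$, put $Y_j=X_{2j-1}+X_{2j}$ and draw $D_j\sim\mathrm{Bernoulli}((X_{2j-1}-X_{2j})^2)$. Using independent randomness, release:

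1. $\tilde S=\sum_jY_j+b(L+\eta Z)$;
2. $v=\sum_jD_j+\beta L'$;
3. $T\sim\mathrm{Unif}[-1,2]$, $J\sim\mathrm{Bernoulli}(1/2)$, and a sign $\xi\in\{\pm1\}$ with conditional mean $\frac{\eta}{8m}\#\{j:Y_j>T,\ D_j=J\}$;
4. a sign $\xi_0$ whose conditional mean is $\eta/8$ times the average of the last $n-2m$ records.

Set $\hat\mu=8\xi_0/\eta$. For a candidate mean $\theta$, define
$$w=\frac{\tilde S-2m\theta}{b},\qquad s=s(v)=\eta^2+\frac{\operatorname{clip}(v;0,m)}{b^2}.$$

**The reference kernel.** Let $G_s$ and $g_s$ be the distribution function and density of $\sqrt sZ+L$, and let $A_s=\log\{G_s/(1-G_s)\}$. Let $\zeta$ be logistic with scale $\eta$ and density $\kappa$. Define
$$F_z(w,s)=\mathbb P\{A_s(w)+\zeta\le z\}.$$
Let $\nu$ be the distribution function of $\zeta$ plus an independent standard logistic variable. Since $A_s(\sqrt sZ+L)$ is standard logistic, $\mathbb EF_z(\sqrt sZ+L,s)=\nu(z)$ for every $s$.

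For $t\in[0,1]$ and an independent $V_t\sim\mathrm{Bernoulli}(1-t^2)$, put
$$\Pi_tf(w,s)=\mathbb Ef\big(tw+\sqrt{(1-t^2)s}\,Z+V_tL,\ s\big),\qquad h_z=\int_0^1(1-\delta t)\,\Pi_t(\partial_wF_z)\,dt .$$

**The correction.** For a smooth function $H(w,s)$, write $H[w,v]=H(w,s(v))$ and use subscripts for derivatives. Define
$$\begin{aligned}\rho(y,d)={}&\frac{y-2\hat\mu}{b}\Big\{H[w,v]-H[w-\tfrac yb,v-d]-\tfrac ybH_w[w-\tfrac yb,v-d]\Big\}\\&+\frac d{b^2}\Big\{H_w[w-\tfrac yb,v-d]-H_w[w,v]\Big\}.\end{aligned}\tag{1}$$
Let $\tilde\rho(y,d)$ equal $\rho(0,d)$ for $y<0$ and $\partial_y\rho(y,d)$ for $y\ge0$. With $\iota(v)=\mathbb I(v>m)-\mathbb I(v<0)$, put
$$\mathcal EH=\frac{48m}{\eta}\,\xi\,\tilde\rho(T,J)+\frac1{\eta b}\Big\{\iota(v)H_w[w,v]-2\,\mathbb E^*\big(\operatorname{sgn}(L^*)H_w[w,v+\beta L^*]\big)\Big\}.\tag{2}$$
The corrected kernel is
$$K_z(w)=(1-\delta)F_z+\delta\int_0^1\Pi_tF_z\,dt-\mathcal Eh_z .\tag{3}$$
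We will show that $z\mapsto K_z(w)$ is a continuous, strictly increasing distribution function. Draw one independent $U\sim\mathrm{Unif}(0,1)$, shared by all $\theta$. Let $\hat z(\theta)$ solve $K_z(w)=U$, and set $p(\theta)=\nu(\hat z(\theta))$.

In both cases, the statistic and the confidence set are
$$W(\theta)=\{\Phi^{-1}(p(\theta))\}^2,\qquad I_\alpha=\{\theta\in[0,1]:W(\theta)\le\chi^2_1(\alpha)\},$$
where $\chi^2_1(\alpha)$ is the upper $\alpha$-quantile of $\chi_1^2$.

#### 2.1.1 Theoretical Analysis

**Theorem 2.1.** *For every $\gamma\in(0,1]$ there is a constant $C_\gamma$ such that the following hold for all $n\ge1$ and $\epsilon>0$.*

*(a) The random function $p$ is $\epsilon$-DP, continuous and strictly decreasing on $[0,1]$. Hence the sets $I_\alpha$ are nested, possibly empty, intervals.*

*(b) If the records are independent, lie in $[0,1]$ and have common mean $\mu$, then $p(\mu)$ is uniform and*
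$$W(\mu)\sim\chi^2_1 .$$
*Thus $\mathbb P(\mu\in I_\alpha)=1-\alpha$ for every $\alpha\in(0,1)$.*

*(c) If they are also identically distributed with variance $\sigma^2\ge0$, then for every $\alpha\in(0,1/2]$,*
$$\mathbb E|I_\alpha|\le2(1+\gamma)\,q_\alpha\!\left(\frac{\sigma}{\sqrt n},\ \max\Big\{\frac1{n\epsilon},\ \frac{C_\gamma\{\log (en)\}^{1/3}}{n^{2/3}}\Big\}\right).$$

The proof is in Section B. The algorithm uses neither $\alpha$ nor $\sigma$. The statistic $W$ is not itself an EL ratio, but it agrees with the block EL ratio to first order.

**Corollary 2.2.** *Fix $\epsilon$ and an i.i.d. population on $[0,1]$ with $\sigma>0$. Let $\mathcal R$ be the block EL ratio of Anonymous (2026) on the same sample, with $B\to\infty$ and $B=o(n)$. Let $\gamma_n\to0$ so slowly that $C_{\gamma_n}(n\log n)^{1/3}=o(\sqrt n)$. Then $W(\mu)=-2\log\mathcal R(\mu)+o_P(1)$.*

**Remark 2.3 (The raw mean).** Suppose the clipping bias is known to be at most $\Delta$ on the rescaled range, for example by Proposition 2.1 of Anonymous (2026). Then $I_\alpha+[-\Delta,\Delta]$ covers the raw mean with probability at least $1-\alpha$ at every $n$.

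### 2.2 Optimal Length for the Private Mean

Fix a distribution $P_0$ on $[0,1]$ with mean $\mu_0$ and variance $\sigma_0^2>0$. Let $\mathcal B_r$ be the set of distributions on $[0,1]$ within total variation distance $r$ of $P_0$. For sequences $\epsilon_n>0$ and $\alpha_n\in(0,1/2]$, write
$$k_n=\log(1/\alpha_n),\qquad \ell_n=2q_{\alpha_n}\!\Big(\frac{\sigma_0}{\sqrt n},\frac1{n\epsilon_n}\Big).$$
We use two conditions:

- **(C1)** $k_n=o(\min\{n,n\epsilon_n\})$.
- **(C2)** Either $\epsilon_n=o((n\log n)^{-1/3})$ or $k_n=o(n^{1/3}(\log n)^{-2/3})$.

For fixed $\alpha$, they reduce to $n\epsilon_n\to\infty$.

**Theorem 2.4.** *Assume (C1) and fix $r>0$. Let $I_n$ be any $\epsilon_n$-DP intervals that cover the mean with probability at least $1-\alpha_n$ under i.i.d. sampling from every $P\in\mathcal B_r$. Then*
$$\liminf_{n\to\infty}\ \sup_{P\in\mathcal B_r}\frac{\mathbb E_P|I_n|}{\ell_n}\ge1 .$$

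**Corollary 2.5.** *Under (C1) and (C2), the intervals of Theorem 2.1 satisfy*
$$\lim_{r\downarrow0}\ \limsup_{n\to\infty}\ \sup_{P\in\mathcal B_r}\frac{\mathbb E_P|I_{\alpha_n}|}{\ell_n}\le1+\gamma .$$
*Since $\gamma$ is arbitrary, $\ell_n$ is the local asymptotic minimax length. This holds both among all valid private intervals and among those with exact coverage.*

The neighborhoods $\mathcal B_r$ contain distributions with mass at both clipping bounds. This is why the full range enters $\ell_n$. We do not claim optimality at each individual distribution.

## 3 COMPARISON

Table 1 evaluates the optimal length using Lemma A.1.

*Table 1: First-order local minimax length under (C1) and (C2), with $k=\log(1/\alpha)$.*

| Level | Regime | Length |
|---|---|---|
| fixed $\alpha$ | $\epsilon\sqrt n\to\infty$ | $2\Phi^{-1}(1-\alpha/2)\,\sigma_0/\sqrt n$ |
| fixed $\alpha$ | $\epsilon\sqrt n\to c\in(0,\infty)$ | $2q_\alpha(\sigma_0,1/c)/\sqrt n$ |
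| fixed $\alpha$ | $\epsilon\sqrt n\to0$ | $2k/(n\epsilon)$ |
| $\alpha\to0$ | $k\le n\sigma_0^2\epsilon^2/2$ | $2\sigma_0\sqrt{2k/n}$ |
| $\alpha\to0$ | $k>n\sigma_0^2\epsilon^2/2$ | $2k/(n\epsilon)+\sigma_0^2\epsilon$ |

Theorem 2.3 of Anonymous (2026) falls within the first row. The average of its block releases has variance $\sigma^2/n+2B/(n\epsilon)^2$. Since its calibration needs $B\to\infty$, this variance is of larger order than $\ell_n^2$ in the second and third rows. In our construction, the Laplace noise is added to the sum only once.

## 4 CONCLUSION

For bounded data, the private Wilks limit can be replaced by an exact $\chi^2_1$ law. Under (C1) and (C2), the resulting intervals come arbitrarily close to the local minimax length.

Two limitations remain. First, we have not evaluated $C_\gamma$, which is likely to be large. The procedure must use a sufficiently large value, and we make no claim about its length at moderate sample sizes. Second, the lower bound needs only (C1), and we do not know whether an exact pivot attains it without (C2).

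## A Normal–Laplace Quantiles

**Lemma A.1.** *Let $a,b\ge0$, not both zero, and let $\bar H(x)=\mathbb P(|aZ+bL|>x)$.*

*(a) $\bar H(x)$ and $q_\alpha(a,b)$ are nondecreasing in $a$ and $b$. The quantile is continuous, and it is homogeneous of degree one in $(a,b)$. In particular, $q_\alpha(a,b)\ge b\log(1/\alpha)$.*

*(b) $\bar H$ is convex on $[0,\infty)$, and $\bar H(\lambda x)\le\bar H(x)^\lambda$ for $\lambda\ge1$. Hence $q_\alpha\ge(\log\alpha/\log\alpha')\,q_{\alpha'}$ for $\alpha'\le\alpha$.*

*(c) $|q_\alpha(\sqrt s,1)-q_\alpha(\sqrt{s'},1)|\le|s-s'|/2$ for $s,s'\ge0$.*

*(d) Let $Q(k)=\max\{a\sqrt{2k_1}+bk_2:k_1,k_2\ge0,\ k_1+k_2=k\}$. Then $q_\alpha(a,b)/Q(\log(1/\alpha))\to1$ as $\alpha\to0$, uniformly in $(a,b)$.*

*Proof.* (a) For a symmetric unimodal variable $Y$, the probability $\mathbb P(|Y+y|>x)$ is nondecreasing in $|y|$. Condition on $Z$ or on $L$ to obtain monotonicity. Continuity holds because $\bar H$ is continuous and strictly decreasing and the law depends weakly continuously on $(a,b)$. Homogeneity is immediate.

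(b) The density of $aZ+bL$ is symmetric and log-concave. Thus $\bar H$ is convex, and $\log\bar H$ is concave and vanishes at zero.

(c) Differentiate $G_s(q)=1-\alpha/2$ in $s$, using $\partial_sG_s=g_s'/2$ and $|g_s'|\le g_s$.

(d) Put $k=\log(1/\alpha)$. We have $|aZ+bL|\le Q(Z^2/2+|L|)$. The argument of $Q$ is Gamma$(3/2,1)$, with upper $\alpha$-quantile $(1+o(1))k$. Conversely, take the maximizing split of $k'=k-\log k$. For large $k$,
$$\mathbb P\{aZ+bL\ge Q(k')\}\ge\mathbb P(Z\ge\sqrt{2k_1})\,\mathbb P(L\ge k_2)\ge ce^{-k'}/\sqrt k\ge\alpha ,$$
with an absolute constant $c>0$. Both bounds now follow from $Q(\lambda k)\le\lambda Q(k)$ for $\lambda\ge1$. □

## B Proof of Theorem 2.1

Suppose first that $b>n$. The rounded records are i.i.d. Bernoulli$(\mu)$. Parts (a) and (b) follow from the Laplace mechanism, stochastic monotonicity of the binomial family, and the probability integral transform. The bound in (c) is at least $2\log2/(1+2\eta)>1$, so it holds trivially.

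Assume from now on that $b\le n$. Taking $C_\gamma$ large ensures $n\ge2/\eta$, and hence $2m\ge(1-2\eta)n\ge n/2$. Constants $C$ depend only on $\eta$ and the order of differentiation. They do not depend on $C_\gamma$.

**Step 0 (privacy).** Change one of the first $2m$ records, and couple the variables $D_j$ so that only one pair $(Y_j,D_j)$ changes. Each of its coordinates changes by at most one. The releases $\tilde S$ and $v$ therefore cost $1/b$ and $\eta/b$.

Each value of $\xi$ has probability at least $1/4$, and that probability changes by at most $\eta/(16m)$. Its cost is at most $\eta/(4m)\le\eta/b$. The total is $(1+2\eta)/b\le\epsilon$, and averaging over the coupling preserves this bound.

A change among the last $n-2m\ge\eta n$ records affects only $\xi_0$, at a cost of at most $1/(4n)\le\epsilon$. Everything else is post-processing.

**Step 1 (an exact identity for the release).** Define the Stein operator
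$$\mathcal SH(w,s)=wH(w,s)-sH_w(w,s)-2\,\mathbb E^*H_w(w+L^*,s).$$

**Lemma B.1.** *Under the assumptions of Theorem 2.1(b), let $H$ be deterministic, smooth and bounded, with bounded derivatives. At $\theta=\mu$, we have $\mathbb E(\mathcal SH-\mathcal EH)=0$.*

*Proof.* Write $H_{(j)}=H[w-Y_j/b,v-D_j]$, and define $H_{w,(j)}$ likewise. Both are independent of $(Y_j,D_j)$. Let $\rho_\mu$ be (1) with $\mu$ in place of $\hat\mu$. Direct substitution gives
$$\frac{Y_j-2\mu}{b}H-\frac{D_j}{b^2}H_w=\frac{Y_j-2\mu}{b}H_{(j)}+\frac{(Y_j-2\mu)Y_j-D_j}{b^2}H_{w,(j)}+\rho_\mu(Y_j,D_j).$$
The first two terms on the right have mean zero, because $\mathbb EY_j=2\mu$ and $\mathbb ED_j=\operatorname{Var}Y_j$.

The estimate $\hat\mu$ is unbiased and independent of all other variables in this display. Since $\rho_\mu$ is affine in $\mu$, we may replace it by $\rho$ under the expectation. Moreover,
$$\rho(y,d)=\int_{-1}^2\tilde\rho(t,d)\,\mathbb I(y>t)\,dt\qquad(0\le y\le2).$$
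Averaging $48m\xi\tilde\rho(T,J)/\eta$ over $(T,J,\xi)$ thus gives $\sum_j\rho(Y_j,D_j)$. With $D=\sum_jD_j$, summation over $j$ yields
$$\mathbb E\Big[(w-L-\eta Z)H-\frac D{b^2}H_w-\frac{48m}\eta\,\xi\,\tilde\rho(T,J)\Big]=0.\tag{4}$$

It remains to eliminate the unobserved $L$, $Z$ and $D$. Since $(f_L*f_L)(x)=(1+|x|)e^{-|x|}/4$, we have $xf_L(x)=-2(f_L*f_L)'(x)$. For bounded measurable $\psi$, this gives
$$\mathbb E\{L\psi(L)\}=2\,\mathbb E\{\operatorname{sgn}(L^*)\psi(L+L^*)\}.\tag{5}$$
If $\psi$ has a bounded derivative, the right side equals $2\,\mathbb E\psi'(L+L^*)$. Together with Gaussian integration by parts, this shows that
$$\mathbb E\{(L+\eta Z)H\}=\mathbb E\{2\,\mathbb E^*H_w(w+L^*,s)+\eta^2H_w\}.\tag{6}$$

Next condition on $D\in[0,m]$ and $w$. The function $v\mapsto H_w[w,v]$ is constant on each side of $[0,m]$. On either side, the overshoot of $v$ is exponential with mean $\beta$. Hence
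$$\mathbb E(vH_w)=\mathbb E\big[\{\operatorname{clip}(v;0,m)+\beta\iota(v)\}H_w\big].$$
Using $D=v-\beta L'$ and (5), we obtain
$$\mathbb E\Big(\frac D{b^2}H_w\Big)=\mathbb E\Big[(s-\eta^2)H_w+\frac1{\eta b}\Big\{\iota(v)H_w-2\,\mathbb E^*\big(\operatorname{sgn}(L^*)H_w[w,v+\beta L^*]\big)\Big\}\Big].\tag{7}$$
Substituting (6) and (7) into (4) proves the lemma. □

**Step 2 (the Stein equation).** For smooth bounded $f$ with bounded derivatives,
$$\partial_w\Pi_tf=t\,\Pi_tf_w,\qquad \partial_s\Pi_tf=\Pi_t\big(f_s+\tfrac{1-t^2}2f_{ww}\big).\tag{8}$$
Differentiate $\Pi_tf$ in $t$. For the weights of $V_t$, use the identity $\mathbb E\psi(x+L)-\psi(x)=\mathbb E\psi''(x+L)$. The result is
$$\partial_t\Pi_tf=w\,\Pi_tf_w-ts\,\Pi_tf_{ww}-2t\,\mathbb Ef_{ww}\big(tw+\sqrt{(1-t^2)s}\,Z+L,\ s\big).$$
The characteristic function of $tL^*+V_tL$ is
$$\frac1{1+t^2\omega^2}\Big(t^2+\frac{1-t^2}{1+\omega^2}\Big)=\frac1{1+\omega^2},$$
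so this variable has the law of $L$. By (8), it follows that $\partial_t\Pi_tf=\mathcal S\Pi_tf_w$.

Step 3 verifies that $F_z$ has bounded derivatives. Since $\Pi_1F_z=F_z$ and $\Pi_0F_z=\nu(z)$, integration by parts in $t$ gives
$$\mathcal Sh_z=(1-\delta)F_z+\delta\int_0^1\Pi_tF_z\,dt-\nu(z).$$
Thus $K_z=\nu(z)+\mathcal Sh_z-\mathcal Eh_z$, and Lemma B.1 yields
$$\mathbb EK_z(w)=\nu(z)\qquad\text{at }\theta=\mu,\text{ for every }z.\tag{9}$$

**Step 3 (relative derivative bounds).** Call a positive smooth function $f$ on $\mathbb R\times[\eta^2,\infty)$ *regular* if each of its partial derivatives is bounded in absolute value by $Cf$. Equivalently, each derivative of $\log f$ of positive order is bounded by a constant $C$. Products and quotients of regular functions are regular.

Let $\varphi$ be the $N(0,\eta^2)$ density. Since $f_L(w-x)/f_L(w)\in[e^{-|x|},e^{|x|}]$,
$$|g_{\eta^2}^{(j)}(w)|\le f_L(w)\int|\varphi^{(j)}(x)|e^{|x|}dx\le Cg_{\eta^2}(w).$$
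Gaussian convolution extends this bound to all $s\ge\eta^2$. The heat equation then shows that $g_s(w)$ is regular.

The inequality $g_s\le\min\{G_s,1-G_s\}$ holds for the Laplace law and is preserved by convolution. Therefore $G_s$ and $1-G_s$ are regular. Consequently, all derivatives of $A_s(w)$ of positive order are bounded, and
$$\partial_wA_s=\frac{g_s}{G_s(1-G_s)}\le2$$
is regular. All derivatives of $\log\kappa$ of positive order are also bounded. Hence
$$\kappa_z:=\partial_zF_z=\kappa(z-A_s(w)),\qquad \phi_z:=-\partial_wF_z=\kappa_z\,\partial_wA_s$$
are bounded and regular, uniformly in $z$. In particular, $F_z$ has bounded derivatives. By (8), the functions
$$M_z=\int_0^1\Pi_t\kappa_z\,dt,\qquad \tilde M_z=\int_0^1t\,\Pi_t\phi_z\,dt$$
are regular as well.

Now
$$\partial_zh_z=\int_0^1(1-\delta t)\,\Pi_t(\partial_w\kappa_z)\,dt,\qquad \partial_wh_z=-\int_0^1(1-\delta t)\,t\,\Pi_t(\partial_w\phi_z)\,dt .$$
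Another application of (8) shows that both $(H,M)=(\partial_zh_z,M_z)$ and $(H,M)=(\partial_wh_z,\tilde M_z)$ satisfy
$$|H_w|+|H_{ww}|+|H_s|+|H_{ws}|\le CM.\tag{10}$$

**Lemma B.2.** *If $M$ is regular, (10) holds and $C_\gamma$ is large enough, then $|\mathcal EH|\le\delta M/2$ for every value of the release and every $w$.*

*Proof.* The map $s(v)$ is $b^{-2}$-Lipschitz, so regularity gives
$$M[w',v']\le M[w,v]\exp\{C(|w-w'|+|v-v'|/b^2)\}.$$
Let $y\in[0,2]$ and $d\in\{0,1\}$. By Taylor's theorem and (10), the first brace in (1) is at most $CM/b^2$ in absolute value, and the second is at most $CM/b$.

Their derivatives in $y$ are $yb^{-2}H_{ww}$ and $-b^{-1}H_{ww}$, evaluated at $[w-y/b,v-d]$. Since $|\hat\mu|=8/\eta$, it follows that $|\tilde\rho|\le CM/b^3$. Also, for large $C_\gamma$,
$$\mathbb E^*|H_w[w,v+\beta L^*]|\le CM\,\mathbb Ee^{C|L^*|/(\eta b)}\le 2CM .$$
Substitution in (2) gives
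$$|\mathcal EH|\le C\Big(\frac n{b^3}+\frac1b\Big)M\le\frac{C(C_\gamma^{-3}+2C_\gamma^{-1})}{\log(en)}\,M .$$
This is at most $\delta M/2$ once $C_\gamma$ is large enough. □

**Step 4 (monotonicity and the exact law).** The operator $\mathcal E$ commutes with $\partial_z$ and $\partial_w$. Equation (3) and Lemma B.2 therefore give
$$(1-\delta)\kappa_z+\tfrac12\delta M_z\le\partial_zK_z\le(1-\delta)\kappa_z+\tfrac32\delta M_z,\tag{11}$$
$$\partial_wK_z\le-(1-\delta)\phi_z-\tfrac12\delta\tilde M_z<0.\tag{12}$$

As $z\to\pm\infty$, $\phi_z$ tends to zero pointwise and boundedly. The same then holds for $h_z$ and its first two $w$-derivatives, so $\mathcal Eh_z\to0$. Hence $K_z\to0$ as $z\to-\infty$ and $K_z\to1$ as $z\to\infty$. By (11), $K$ is a continuous, strictly increasing distribution function in $z$.

The candidate $\theta$ enters $K$ only through $w$. By (11), (12) and the implicit function theorem, $\hat z$ is continuous and strictly increasing in $w$. It is therefore strictly decreasing in $\theta$, which completes (a).

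By (9),
$$\mathbb P\{\hat z(\mu)\le z\}=\mathbb P\{U\le K_z(w)\}=\nu(z).$$
Since $\nu$ is continuous, $p(\mu)$ is uniform. This proves (b).

**Step 5 (expected length).** Let $\nu(z_\alpha)=1-\alpha/2$. By symmetry, $I_\alpha=\{\theta\in[0,1]:|\hat z(\theta)|\le z_\alpha\}$. Condition on the release, and put
$$\Gamma=F_{z_\alpha}-F_{-z_\alpha}\in[0,1],\qquad \Lambda=\frac b{2m}\int_{\mathbb R}\Gamma(w,s)\,dw .$$
Integrating (11) in $z$ gives
$$\mathbb P_U(\theta\in I_\alpha)\le\Gamma+\tfrac32\delta\int_0^1\Pi_t\Gamma\,dt .$$
Since $\int\Pi_t\Gamma\,dw=t^{-1}\int\Gamma\,dw$, the integral of $\Pi_t\Gamma$ over $\theta\in[0,1]$ is at most $\min\{1,\Lambda/t\}$. Splitting the $t$-integral at $1/n$ yields
$$\mathbb E_U|I_\alpha|\le\Lambda+\tfrac32\delta\big(n^{-1}+\Lambda\log n\big)\le(1+2\eta)\Lambda+2\eta/n.\tag{13}$$

We next bound $\Lambda$. Since $A_s$ is odd and $\zeta$ is symmetric, $\int\Gamma\,dw=2\,\mathbb EA_s^{-1}(z_\alpha+\zeta)$. Write $q=q_\alpha(\sqrt s,1)$ and $a_\alpha=A_s(q)=\log(2/\alpha-1)\ge0$.

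The bound $\mathbb P(|\zeta|>x)\le2e^{-x/\eta}$ gives $\mathbb E|\zeta|\le2\eta$ and $\mathbb Ee^{|\zeta|}\le1+4\eta$. Thus
$$1-\nu(a_\alpha+8\eta)\le\frac{1+4\eta}{1+e^{a_\alpha+8\eta}}\le\frac1{1+e^{a_\alpha}}=\frac\alpha2,$$
and so $z_\alpha\le a_\alpha+8\eta$.

For $\lambda\ge1$, Lemma A.1(b) gives
$$A_s(\lambda q)-A_s(q)\ge\log\frac{1-G_s(q)}{1-G_s(\lambda q)}\ge(\lambda-1)\log2 .$$
Therefore $A_s^{-1}(a_\alpha+x)\le q(1+x/\log2)$ for $x\ge0$. Taking $x=8\eta+|\zeta|$, we obtain
$$\Lambda\le(1+15\eta)\frac bm\,q_\alpha(\sqrt s,1).\tag{14}$$

Put $s_0=2m\sigma^2/b^2$. We have $\mathbb ED=2m\sigma^2\in[0,m]$, and clipping is a contraction. For large $C_\gamma$, it follows that
$$\mathbb E|s-s_0|\le\eta^2+\frac{\sqrt m}{2b^2}+\frac1{\eta b}\le2\eta^2.\tag{15}$$
Lemma A.1(a) and (c) now give $\mathbb Eq_\alpha(\sqrt s,1)\le(1+\eta)q_\alpha(\sqrt{s_0},1)$.

Let $b_*=\max\{1/\epsilon,\ C_\gamma\{n\log(en)\}^{1/3}\}$, so that $b\le(1+2\eta)b_*$. Combining (13), (14), homogeneity and $2m\ge(1-2\eta)n$ gives
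$$\mathbb E|I_\alpha|\le\Big\{\frac{(1+2\eta)^2(1+15\eta)(1+\eta)}{1-2\eta}+2\eta\Big\}\frac2n\,q_\alpha(\sigma\sqrt n,b_*).$$
The factor in braces is at most $e^{25\eta}\le1+\gamma$. This proves (c). □

## C Proof of Corollary 2.2

Here $\eta,\delta\to0$ and $b=o(\sqrt n)$. By (11), the conditional density of $\hat z(\mu)$ is at least $(1-\delta)\kappa(z-A_s(w))$. Hence $\hat z(\mu)-A_s(w)\to0$ in probability. Since $\nu$ converges uniformly to the standard logistic distribution function, $p(\mu)=G_s(w)+o_P(1)$.

By (15), $b^2s/n\to\sigma^2$ in probability, and so $s\to\infty$. The held-out fraction vanishes, which gives $bw=n(\bar X-\mu)+o_P(\sqrt n)$. Thus
$$p(\mu)=\Phi\big(\sqrt n(\bar X-\mu)/\sigma\big)+o_P(1),\qquad W(\mu)=n(\bar X-\mu)^2/\sigma^2+o_P(1).$$

Section L of Anonymous (2026) proves that
$$-2\log\mathcal R(\mu)=\frac{n\bar Y^2}{\sigma^2+2B/(n\epsilon^2)}+o_P(1),$$
where $\bar Y$ equals $\bar X-\mu$ plus centered noise of variance $2B/(n\epsilon)^2=o(1/n)$. The two expansions agree. □

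## D Proof of Theorem 2.4

By passing to subsequences, we may assume that $\alpha_n$ converges. We omit the index $n$ from $\epsilon$, $k$ and $I$. Fix a small $\tau\in(0,r/2)$, which will tend to zero after $n\to\infty$.

### D.1 The case $\alpha_n\to\alpha>0$

**Step 1 (a prior).** Draw $t\sim\mathrm{Unif}[-\tau,\tau]$ and $\pi\sim\mathrm{Unif}[0,1]$ independently. Sample the data from
$$(1-\tau)P_t+\tau\,\mathrm{Bernoulli}(\pi),\qquad dP_t=\{1+t(x-\mu_0)\}\,dP_0 .$$
These distributions lie in $\mathcal B_r$.

Label each record by its mixture component. Let $N$ be the number of Bernoulli records and $N_1$ the number of ones among them. Let $\mathcal F$ be generated by the labels and the other $n-N$ records. Given $\mathcal F$, the count $N_1$ is uniform on $\{0,\dots,N\}$, and $t$ is independent of $(N_1,I)$.

Put $Y=n(1-\tau)(\mu_0+t\sigma_0^2)$, so that $n\mu=Y+n\tau\pi$. Given $\pi$, we have $N_1\sim\mathrm{Bin}(n,\tau\pi)$. Chebyshev's inequality gives
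$$\mathbb P\big(|n\mu-Y-N_1|>\tau^{1/4}\sqrt n\big)\le\sqrt\tau.\tag{16}$$

**Step 2 (sampling error).** We use the Bernstein–von Mises theorem (van der Vaart, 1998, Theorem 10.1). It assumes the following at the true parameter $t_0$:

- the model is differentiable in quadratic mean, with information $i(t_0)>0$;
- there are uniformly consistent tests of $t_0$ against the complement of each neighborhood;
- the prior has a continuous positive density near $t_0$.

It concludes that the posterior from $n'$ observations is within total variation $o_P(1)$ of a normal law with variance $1/\{n'i(t_0)\}$.

These assumptions hold for $(P_t)$ at each interior $t_0$. The densities with respect to $P_0$ are affine in $t$ and bounded away from zero, and the sample mean supplies the tests. Moreover,
$$i(t_0)=\int\frac{(x-\mu_0)^2}{1+t_0(x-\mu_0)}\,dP_0\le\frac{\sigma_0^2}{1-\tau}.$$
Put $a_n^2=n(1-\tau)^3\sigma_0^2$. Apply the theorem with $n'=n-N$ and average over the prior. There are then $\mathcal F$-measurable $y$ and $a\ge a_n$ such that the law of $Y$ given $\mathcal F$ is within expected total variation $o(1)$ of $N(y,a^2)$. For measurability, choose a near-minimizer of this distance among rational pairs.

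**Step 3 (privacy error).** Given $\mathcal F$, datasets with $N_1=i$ and $N_1=i+1$ can be coupled as neighbors. The posterior probabilities $\omega_i=\mathbb P(N_1=i\mid\mathcal F,I)$ therefore satisfy $\omega_{i\pm1}\ge e^{-\epsilon}\omega_i$ within $\{0,\dots,N\}$, almost surely.

Extend $(\omega_i)$ to all integers by geometric decay with ratio $e^{-\epsilon}$. The expected added mass is
$$\frac{\mathbb E(\omega_0+\omega_N)}{e^\epsilon-1}=\frac{2\,\mathbb E(N+1)^{-1}}{e^\epsilon-1}\le\frac2{n\tau\epsilon}\to0 .$$
For real $c$ and an integer $j\ge0$, shift the indices $i\ge c$ up by $j$ and the remaining indices down by $j$. This shows that $\sum_{|i-c|\ge j}\omega_i\ge e^{-\epsilon j}$. Summation by parts then gives, for every nondecreasing $\psi:[0,\infty)\to[0,1]$,
$$\sum_{i\in\mathbb Z}\psi(|i-c|)\,\omega_i\ge\mathbb E\psi(\lfloor|L|/\epsilon\rfloor).\tag{17}$$

**Step 4 (combination).** Replace an empty $I$ by a single point. Let $c_I$ be the midpoint of $I$, and put $u=n|I|/2+\tau^{1/4}\sqrt n$. Outside the event in (16), $|Y+N_1-nc_I|>u$ implies $\mu\notin I$.

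Given $(\mathcal F,I)$, apply (17) with $c=nc_I-y$ and $\psi(x)=\mathbb P(|x+aZ|>u)$. By symmetry of $Z$ and Lemma A.1(a), the right side of (17) is at least $\bar H(u+1)$, where
$$\bar H(x)=\mathbb P(|a_nZ+L/\epsilon|>x).$$
Steps 2 and 3, followed by Jensen's inequality, give
$$\alpha_n\ge\mathbb E\bar H(u+1)-\sqrt\tau-o(1)\ge\bar H(\mathbb Eu+1)-\sqrt\tau-o(1).$$
For large $n$, Lemma A.1(a) and (b) imply
$$\frac n2\,\mathbb E|I|+\tau^{1/4}\sqrt n+1\ge q_{\alpha_n+2\sqrt\tau}(a_n,1/\epsilon)\ge(1-\tau)^{3/2}\,\frac{\log(\alpha_n+2\sqrt\tau)}{\log\alpha_n}\,\frac{n\ell_n}2 .$$
The prior average $\mathbb E|I|$ is at most the supremum over $\mathcal B_r$. Also $n\ell_n/2\ge\Phi^{-1}(3/4)\,\sigma_0\sqrt n$. Divide by $n\ell_n/2$, let $n\to\infty$, and then let $\tau\to0$.

### D.2 The case $\alpha_n\to0$

Let $k_1+k_2=k$ maximize $\sigma_0\sqrt{2nk_1}+k_2/\epsilon$, and denote the maximum by $Q(k)$. By Lemma A.1(d), $\ell_n\sim2Q(k)/n$. Since $k=o(n)$, for large $n$ we have $k_2=0$ whenever $\epsilon\ge1$.

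Put $P=(1-\tau)P_0+\tau\,\mathrm{Bernoulli}(1/2)$. Obtain $R_+$ from $P$ by moving mass
$$\pi=(1-\tau)k_2/(n\epsilon)$$
from $0$ to $1$, and obtain $R_-$ by moving the same mass from $1$ to $0$. By (C1), $\pi\to0$, so both are defined for large $n$. Their means $\mu_\pm$ differ by $2\pi$, and their standard deviations satisfy $\sigma_\pm\ge(1-\tau)\sigma_0$ for large $n$. Define
$$dP_\pm=\{1\pm t_\pm(x-\mu_\pm)\}\,dR_\pm,\qquad t_\pm=\frac{1-\tau}{\sigma_\pm}\sqrt{\frac{2k_1}n}\to0 .$$
For large $n$, the distributions $P$ and $P_\pm$ lie in $\mathcal B_r$. The means $\theta_\pm$ of $P_\pm$ satisfy
$$\theta_+-\theta_-=2\pi+t_+\sigma_+^2+t_-\sigma_-^2\ge2(1-\tau)^2Q(k)/n.\tag{18}$$

Fix one sign. Couple $X\sim P^n$ and $X'\sim R_\pm^n$ so that their Hamming distance $d_H$ is $\mathrm{Bin}(n,\pi)$. Then $\epsilon d_H$ has mean $(1-\tau)k_2$ and variance at most $\epsilon k_2\le k$.

Let $\Lambda=\sum_i\log(dR_\pm/dP_\pm)(X_i')$. A Taylor expansion gives
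$$\mathbb E\Lambda=\tfrac12nt_\pm^2\sigma_\pm^2(1+o(1))\le(1-\tau)k_1,\qquad \operatorname{Var}\Lambda=O(k).$$
Since $k\to\infty$, the inequality $\epsilon d_H+\Lambda\le(1-\tau/2)k$ holds with probability tending to one.

Let $\psi(x)$ be the probability that $\theta_\pm\notin I$ on dataset $x$. Group privacy gives $\psi(X)\le e^{\epsilon d_H}\psi(X')$. Coverage under $P_\pm$ gives $\mathbb E\{\psi(X')e^{-\Lambda}\}\le e^{-k}$. Therefore
$$\mathbb E\psi(X)\le o(1)+e^{(1-\tau/2)k}\,\mathbb E\{\psi(X')e^{-\Lambda}\}\le o(1)+e^{-\tau k/2}\to0 .$$
Under $P$, the interval thus contains both $\theta_+$ and $\theta_-$ with probability tending to one. By (18), $\liminf_n\mathbb E_P|I|/\ell_n\ge(1-\tau)^2$. Letting $\tau\to0$ completes the proof. □

## E Proof of Corollary 2.5

On $\mathcal B_r$, the variance is at most $\sigma_0^2+3r$. By Theorem 2.1(c) and Lemma A.1(a),
$$\sup_{P\in\mathcal B_r}\mathbb E_P|I_{\alpha_n}|\le(1+\gamma)\sqrt{1+3r/\sigma_0^2}\ \frac2n\,q_{\alpha_n}\big(\sigma_0\sqrt n,\max\{1/\epsilon_n,b_n\}\big),$$
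where $b_n=C_\gamma\{n\log(en)\}^{1/3}$.

Under the first alternative in (C2), the maximum equals $1/\epsilon_n$ for large $n$, and the claim follows.

Under the second alternative, $b_n\sqrt{k_n}=o(\sqrt n)$. Consequently,
$$q_{\alpha_n}(\sigma_0\sqrt n,b_n)\sim q_{\alpha_n}(\sigma_0\sqrt n,0)\le n\ell_n/2 .$$
To check the equivalence, consider subsequences on which $\alpha_n$ converges. Use continuity and homogeneity when the limit is positive, and Lemma A.1(d) when it is zero. Letting $n\to\infty$ and then $r\downarrow0$ proves the displayed bound. The minimax statement follows from Theorem 2.4. □
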